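# Limit Sets of a Forward-Backward-Forward Differential Equation and Its Discrete Version for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence theorems for the forward-backward-forward (FBF) method with a quasimonotone operator usually assume that the zeros outside the Minty solution set are isolated. We ask what the trajectories do without this assumption. In $\mathbb R^n$, we prove that a trajectory either converges to a solution or has as its limit set a disjoint union of topological tori, each of constant diameter. Convergence therefore holds whenever the non-Minty zeros contain no Jordan curve. A single circle of such zeros can prevent convergence, and the criterion fails in infinite dimension. In $\mathbb R^3$, a nonconvergent trajectory accumulates on one spherical Jordan curve, and the curves of angular diameter less than $\pi/2$ that occur are exactly those of constant width. The structure theorem also holds for the self-adaptive Tseng method and its golden ratio version. As a by-product, the torus theorem for monotone flows extends to continuous quasimonotone operators.

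**Keywords:** Forward-backward-forward dynamical system; Quasimonotone variational inequality; Limit set; Torus; Constant width.

**2020 Mathematics Subject Classification:** 34A60; 37B20; 47J20; 52A55; 65K15.

## 1. Introduction

Variational inequalities give a common language for optimality conditions, games and network equilibria. For a nonempty closed convex set $K\subset\mathbb R^n$ and a continuous operator $F:\mathbb R^n\to\mathbb R^n$, the problem is
$$\text{find }x^*\in K\text{ such that }\langle F(x^*),z-x^*\rangle\ge0\quad\forall z\in K.\tag{1.1}$$
We write $\Omega$ for its solution set.

Tseng's FBF method [15] solves monotone Lipschitz problems with one projection per iteration. Banert and Boţ [2] introduced its continuous counterpart, which for (1.1) reads
$$\begin{cases}y(t)=P_K\big(x(t)-\lambda F(x(t))\big),\\ \dot x(t)+x(t)=y(t)+\lambda\big[F(x(t))-F(y(t))\big].\end{cases}\tag{1.2}$$
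Boţ, Csetnek and Vuong [4] proved convergence of (1.2) for pseudomonotone operators.

For a quasimonotone operator, the usual Lyapunov functions control only the distances to points of the Minty set
$$\Omega_D=\{p\in K:\langle F(z),z-p\rangle\ge0\ \ \forall z\in K\}.$$
The other solutions form the set
$$A=\{u\in K:F(u)=0\}\setminus\Omega_D.$$
Liu and Yang [12] proved convergence of a self-adaptive Tseng method when $A$ is finite. Wang, Liu and Yang [16] allowed infinite, uniformly separated sets. Zhang and Liu [18] treated (1.2) under a uniform separation condition and proposed a golden ratio discretization. These papers work in infinite dimension. In $\mathbb R^n$, such conditions succeed because the limit set is connected, so total disconnectedness of $A$ would also suffice. Other algorithms, such as that of Ye and He [17], need no condition on $A$, but they do not explain the behavior of FBF.

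This leads to our question: *if a trajectory of (1.2) does not converge, on which sets can it accumulate?* The invariance principle gives no answer, since every point of the limit set is an equilibrium.

The closest structural results concern nonexpansive flows. Dafermos and Slemrod [6] showed that contraction semigroups are almost periodic on compact limit sets. Duvall and Sontag [7] showed that the limit sets of bounded trajectories are tori when a flow in $\mathbb R^n$ is nonexpansive for a strictly convex norm. Quasimonotone flows need not be nonexpansive. Our substitute is the observation that two trajectories can be traversed, at suitable speeds, so that their distance never increases.

The contributions are as follows.

- The limit set of a nonconvergent trajectory is a disjoint union of tori of constant diameter. Hence (1.2) converges if $A$ contains no Jordan curve (Theorem 3.12). The same holds for the discrete method (Theorem 4.2).
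- Every bounded solution of $\dot x\in-F(x)-N_K(x)$, with $F$ continuous and quasimonotone, converges or accumulates on a single torus. No Minty solution is needed (Theorem 3.13).
- Tori of every dimension $k\le n/2$ occur (Example 5.1). So does every spherical curve of constant width less than $\pi/2$, including the spherical Reuleaux triangles (Theorem 5.2). Unlike in the monotone case, the tori need not be smooth or be orbits of rotation groups.

Several ideas come from elsewhere. Passing to a limiting differential inclusion is standard in stochastic approximation [3]. Proposition 3.10 is a nonsmooth analogue of Carrière's theorem on Riemannian flows [5]. Its proof uses cut-and-project sets in the sense of Meyer [13], and it excludes small subgroups by an angle comparison, in the spirit of [9]. Spiralling slowly towards a circle of equilibria is a classical device for gradient systems [14].

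Section 2 collects the tools. Sections 3 and 4 treat the differential equation and the algorithm. Section 5 contains the examples, and Section 6 states what remains open.

## 2. Preliminaries

**Definition 2.1.** The operator $F$ is **quasimonotone** on a set $X$ if, for all $x,z\in X$,
$$\langle F(x),z-x\rangle>0\ \Rightarrow\ \langle F(z),z-x\rangle\ge0.$$

For $y\in K$ put $T(y)=F(y)+N_K(y)$, where $N_K$ is the normal cone. If $F$ is quasimonotone on $K$, the definition of $N_K$ gives
$$\langle v,z-x\rangle>0\ \Rightarrow\ \langle v',z-x\rangle\ge0\qquad(v\in T(x),\ v'\in T(z)),\tag{2.1}$$
$$\langle v,y-p\rangle\ge0\qquad(v\in T(y),\ p\in\Omega_D).\tag{2.2}$$

**Definition 2.2.** A **torus** of dimension $k\ge1$ is a set homeomorphic to $\mathbb R^k/\mathbb Z^k$. For $k=1$ it is a **Jordan curve**. A compact set $M$ has **constant diameter** if $\max_{z\in M}\|x-z\|$ is the same for all $x\in M$. The **limit set** of a bounded continuous curve is the set of its cluster points as $t\to\infty$. It is compact and connected.

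The following fact is well known.

**Lemma 2.3.** *If $F$ is continuous and quasimonotone on $\mathbb R^n$, then $\Omega\setminus\Omega_D=A$.*

*Proof.* Clearly $A\subset\Omega\setminus\Omega_D$. Let $x\in\Omega$ with $F(x)\ne0$, and let $z\in K$. For $\varepsilon>0$ and $z_\varepsilon=z+\varepsilon F(x)$ we have $\langle F(x),z_\varepsilon-x\rangle>0$, so $\langle F(z_\varepsilon),z_\varepsilon-x\rangle\ge0$. Letting $\varepsilon\to0$ gives $x\in\Omega_D$. ∎

**Lemma 2.4** ([1, Theorem 1.4.1]). *Let $V$ be a set-valued map with compact graph in $\mathbb R^n\times\mathbb R^n$ and convex values. Suppose that uniformly Lipschitz curves $\zeta_j$ converge uniformly to $\zeta$ on a compact interval, and that $\operatorname{ess\,sup}\operatorname{dist}((\zeta_j,\dot\zeta_j),\operatorname{graph}V)\to0$. Then $\dot\zeta\in V(\zeta)$ almost everywhere.*

A compact set has **positive reach** if every point sufficiently close to it has a unique nearest point in it.

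**Lemma 2.5** ([8, Theorems 4.8 and 4.18]). *A compact set $M$ has positive reach if and only if, for some constant $C$,*
$$\operatorname{dist}(z-a,\operatorname{Tan}(M,a))\le C\|z-a\|^2\qquad(a,z\in M),$$
*where $\operatorname{Tan}$ denotes the tangent cone. In that case $\frac12\operatorname{dist}^2(\cdot,M)$ has the Lipschitz gradient $z\mapsto z-P_M(z)$ near $M$.*

**Lemma 2.6** ([10]). *A locally compact local group in which some neighborhood of the identity contains no nontrivial subgroup is locally isomorphic to a Lie group. In particular, if it is commutative, it is locally isomorphic to some $\mathbb R^m$.*

## 3. Limit Sets of the Forward-Backward-Forward Dynamical System

We use the following assumptions.

**(C1)** $\Omega_D\neq\emptyset$.

**(C2)** $F$ is quasimonotone and $L$-Lipschitz continuous on $\mathbb R^n$.

**Definition 3.1.** A bounded, locally absolutely continuous curve $\xi:[0,\infty)\to\mathbb R^n$ is an **admissible path** if there is a measurable $y:[0,\infty)\to K$ such that
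$$\|\xi(t)-y(t)\|\to0,\qquad-\dot\xi(t)\in[0,\infty)\,T(y(t))\quad\text{a.e.}$$
It is a **Fejér path** if, in addition, its limit set lies in $\Omega$, the distance $\|\xi(t)-p\|$ converges for each $p\in\Omega_D$, and
$$\int_0^\infty\|\xi-y\|\,\|\dot\xi\|\,dt<\infty.\tag{3.1}$$

The first proposition restates the estimates of [4] and [18, Proposition 3.3].

**Proposition 3.2.** *Under (C1) and (C2), with $0<\lambda<1/L$, every trajectory of (1.2) is a Fejér path.*

*Proof.* We have $\dot x=-\lambda v$, where $v=F(y)+(x-\lambda F(x)-y)/\lambda\in T(y)$. For $p\in\Omega_D$, (2.2) gives
$$\tfrac12\tfrac d{dt}\|x-p\|^2\le\langle\dot x,x-y\rangle\le-(1-\lambda L)\|x-y\|^2.$$
Thus $\|x-p\|$ is nonincreasing and $x-y$ is square integrable. Since $\|\dot x\|\le2\|x-y\|$, (3.1) holds. The function $x-y$ is Lipschitz in $t$, so it tends to zero. Every cluster point therefore satisfies $x=P_K(x-\lambda F(x))$ and belongs to $\Omega$. ∎

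From here through Lemma 3.11, we assume only the following.

**(H)** $F$ is continuous and quasimonotone on $K$, and $\xi$ is a nonconvergent admissible path whose limit set $\omega$ does not meet $\Omega_D$.

Translate so that $0\in K$, and let $P$ be the orthogonal projection onto $E=\operatorname{span}K$. Since $PT(y)\subset T(y)$, the path $P\xi$ is admissible and has the same limit set. It also inherits (3.1). We may therefore assume that $\xi$ lies in $E$.

For $x\in K$, let $D(x)$ be the set of all limits of vectors $-v_j/\|v_j\|$, where $0\ne v_j\in T(y_j)\cap E$ and $y_j\to x$ in $K$. Let $Z(x)$ be the convex cone generated by $D(x)$, including $0$. The graph of $D$ is closed, $\dot\xi\in Z(y)$ a.e., and $-PF(z)\in Z(z)$ for $z\in K$. Moreover,
$$\min\{\langle u,x-z\rangle,\langle w,z-x\rangle\}\le0\qquad(u\in Z(x),\ w\in Z(z)).\tag{3.2}$$
Indeed, if both numbers were positive, the same would hold for two generators of the cones, and then for approximating vectors. This contradicts (2.1).

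**Lemma 3.3.** *There is a continuous $e:\mathbb R^n\to\mathbb R^n$ such that $\langle e(x),u\rangle\ge1$ for all $x\in\omega$ and $u\in D(x)$.*

*Proof.* Let $x\in\omega$, and suppose that $\sum a_iu_i=0$ with $a_i>0$ and $u_i\in D(x)$. If $z\in K$ and $\langle u_1,x-z\rangle\ne0$, then $\langle u_i,x-z\rangle>0$ for some $i$. By (3.2), $\langle F(z),z-x\rangle\ge0$. Such points $z$ are dense in $K$, because $0\neq u_1\in E$. Hence $x\in\Omega_D$, contrary to (H).

Thus $0\notin\operatorname{conv}D(x)$, and there is a vector $e_x$ with $\langle e_x,u\rangle>1$ on $D(x)$. Since the graph of $D$ is closed, the same vector works near $x$. A partition of unity completes the proof. ∎

For $x\in\omega$ define
$$V(x)=\{u\in Z(x):\langle e(x),u\rangle=1\}=\operatorname{conv}\{u/\langle e(x),u\rangle:u\in D(x)\}.$$
This map has compact graph and convex values in the unit ball. An **orbit** is a locally absolutely continuous curve $\zeta$ in $\omega$ with $\dot\zeta\in V(\zeta)$ a.e. It is **complete** if it is defined on $\mathbb R$.

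Choose $c\in(0,\frac12]$ with $\|e\|\le1/(2c)$ on $\omega$. Choose $r>0$ such that
$$\langle e(x),u\rangle\ge\tfrac12\qquad(x,z\in\omega,\ \|x-z\|\le r,\ u\in V(z)).\tag{3.3}$$
Every orbit then satisfies
$$c|s-t|\le\|\zeta(s)-\zeta(t)\|\le|s-t|\qquad(|s-t|\le r).\tag{3.4}$$
We fix $\delta=c^2r/20$. The next lemma replaces nonexpansiveness.

**Lemma 3.4.** *Let $\alpha,\beta:\mathbb R\to K$ be $1$-Lipschitz, with $\dot\alpha\in Z(\alpha)$ and $\dot\beta\in Z(\beta)$ a.e. Given $s_0,t_0$, there are continuous nondecreasing functions $s,t$ on $\mathbb R$ with*
$$s(0)=s_0,\qquad t(0)=t_0,\qquad s(\theta)+t(\theta)=s_0+t_0+\theta,$$
*such that $\|\alpha(s(\theta))-\beta(t(\theta))\|$ is nonincreasing. For curves defined on right half-lines, the same holds for $\theta\ge0$.*

*If $\beta$ is an orbit and $\|\alpha(s_0)-\beta(t_0)\|<\delta$, then $s(\theta)\to\infty$. Moreover, $t(\theta)-t_0\le3\delta/c$ as long as $s(\theta)-s_0\le\delta$.*

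*Proof.* Put $Q(s,t)=\frac12\|\alpha(s)-\beta(t)\|^2$. Then $\partial_sQ$ is $1$-Lipschitz in $t$, and $\partial_tQ$ is $1$-Lipschitz in $s$. On any square $I\times J$ of side $h$, one of the following holds:

- $\partial_sQ\le h$ for a.e. $s\in I$ and all $t\in J$;
- $\partial_tQ\le h$ for a.e. $t\in J$ and all $s\in I$.

Otherwise there would be $s\in I$ and $t\in J$, at which the inclusions hold, with $\partial_sQ(s,\cdot)>0$ on $J$ and $\partial_tQ(\cdot,t)>0$ on $I$. This contradicts (3.2) at $(s,t)$.

Starting from $(s_0,t_0)$, we can therefore build a monotone staircase in both directions, with steps of length $h$, along which the derivative of $Q$ is at most $h$. Let $h\to0$ and apply the Arzelà–Ascoli theorem.

For the last assertion, while $\theta\ge0$ and $s(\theta)-s_0\le\delta$, we have $\|\beta(t(\theta))-\beta(t_0)\|\le3\delta<cr$. By (3.4), $t(\theta)-t_0$ cannot reach $r$ and is at most $3\delta/c$. Hence $s$ reaches $s_0+\delta$, and the argument can be repeated. ∎

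A **minimal set** of a semiflow is a nonempty compact forward invariant set with no proper subset of the same kind.

**Proposition 3.5.** *The orbits define a continuous semiflow on $\omega$ without equilibria, and $\omega$ is the disjoint union of its minimal sets. For minimal sets $M$ and $M'$:*

1. *$M$ has constant diameter;*
2. *if $M'$ lies on no sphere centered at a point of $M$, then $\operatorname{dist}(\cdot,M')$ is constant on $M$.*

*Proof.* Outside a null set of times, and where $\dot\xi\neq0$, the pair $(\xi,\dot\xi/\|\dot\xi\|)$ approaches the graph of $D|_\omega$ as $t\to\infty$. Hence $\langle e(\xi),\dot\xi\rangle\ge\frac12\|\dot\xi\|$ for a.e. large $t$. Since $\xi$ does not converge, it has infinite length. Reparametrize its tail by $\int\langle e(\xi),\dot\xi\rangle\,dt$. The result is a $2$-Lipschitz curve on a half-line whose position and velocity approach the graph of $V$. Applying Lemma 2.4 to its translates gives a complete orbit through every point of $\omega$.

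If two orbits satisfy $\alpha(0)=\beta(0)$, Lemma 3.4 gives $\alpha(s(\theta))=\beta(t(\theta))$ for $\theta\ge0$. Integrating $\langle e(x),dx\rangle$ along this common curve yields $s(\theta)=t(\theta)$. Thus forward orbits are unique. By Lemma 2.4 they depend continuously on the initial point, and (3.4) excludes equilibria.

Let $\alpha$ be a complete orbit. Its set of cluster points at $-\infty$ contains a minimal set $M$. Choose $s_0<0$ with $\varepsilon=\operatorname{dist}(\alpha(s_0),M)<\delta$. Apply Lemma 3.4 to $\alpha$ and to an orbit starting from a nearest point of $M$. This gives $\operatorname{dist}(\alpha(0),M)\le\varepsilon$. Since $\varepsilon$ can be arbitrarily small, $\alpha(0)\in M$. So the minimal sets cover $\omega$, and distinct ones are disjoint.

Finally, apply Lemma 3.4 to complete orbits $\alpha$ in $M$ and $\beta$ in $M'$. Suppose that $s(\theta)$ has a finite limit $s_*$ at one end of $\mathbb R$. Then $t(\theta)$ is unbounded at that end, and the monotone distance converges. By minimality, all points of $M'$ are at the same distance from $\alpha(s_*)$. This is excluded in (2). It is also impossible when $M'=M$, because $M$ contains $\alpha(s_*)$ and is not a point. In both cases, $s(\theta)$ covers $\mathbb R$.

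Starting from a nearest point and moving forward shows that $\operatorname{dist}(\alpha(s),M')$ is nonincreasing. Starting from a farthest point and moving backward shows that $\max_{z\in M}\|\alpha(s)-z\|$ is nonincreasing. A continuous function that is monotone along an orbit in a minimal set is constant on that set. ∎

We now identify the minimal sets. Fix one, $M$, and a complete orbit $\zeta$ in it. If $\zeta$ is not injective, $M$ is a periodic orbit and hence a rectifiable Jordan curve. Until Proposition 3.10, assume that $\zeta$ is injective, and put $d(s,t)=\|\zeta(s)-\zeta(t)\|$. Minimality and compactness give the following recurrence property.

**(R)** For each nonempty relatively open $U\subset M$, there is $\ell$ such that $\zeta$ visits $U$ in every time interval of length $\ell$.

Let $x\in M$. By (3.4), two times at which $\|\zeta(t)-x\|<\delta$ differ either by at most $2\delta/c$ or by more than $r$. These times therefore split into clusters, which we call the **passages** of $x$. The **depth** of a passage is the minimum of $\|\zeta(t)-x\|$ on it, and its **weight** is $\delta$ minus its depth.

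The next lemma shows that nearby parts of $\zeta$ stay close in backward time as well.

**Lemma 3.6.** *If $d(s,t)<\delta$ and $|s'-s|\le\delta$, there is $t'$ such that*
$$d(s',t')\le d(s,t),\qquad|t'-t|\le\big(|s'-s|+2d(s,t)\big)/c.$$

*Proof.* By (3.4), it suffices to obtain the first inequality with $|t'-t|\le r$. For $s'\ge s$ this follows from Lemma 3.4.

For the other direction, define
$$\Phi(x)=\limsup_{N\to\infty}\frac1N\sum\{\text{weights of the passages of $x$ that meet }[0,N]\}.$$
There are at most $N/r+2$ terms. Moving $x$ by $\eta$ preserves each passage of weight greater than $\eta$ and reduces its weight by at most $\eta$. Hence $\Phi$ is continuous.

Let $s'<s\le s'+\delta$. Apply Lemma 3.4 starting from $s'$ and from a minimizing time in each passage of $\zeta(s')$. This moves that time by at most $3\delta/c$ and produces a passage of $\zeta(s)$ of no smaller weight. The resulting map on passages is injective, because $r>5\delta/c$. Thus $\Phi\circ\zeta$ is nondecreasing, and so $\Phi$ is constant on $M$.

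Put $m(t)=\min\{\delta,\min_{|u|\le r/4}d(s',t+u)\}$. If the assertion fails, then $m(t)>d(s,t)+2\eta$ for some $\eta>0$. By continuity of the semiflow, $m(\tilde t)>d(s,\tilde t)+\eta$ whenever $\zeta(\tilde t-r/4)$ is sufficiently close to $\zeta(t-r/4)$. By (R), such times $\tilde t$ occur with bounded gaps.

Consider the passage of $\zeta(s)$ containing such a $\tilde t$. If it has no preimage, it contributes a new weight greater than $\eta$. If it has a preimage, the minimizing time of that preimage is within $5\delta/c\le r/4$ of $\tilde t$, so the weight has increased by more than $\eta$. Therefore $\Phi(\zeta(s))>\Phi(\zeta(s'))$, a contradiction. ∎

A **matching** is an increasing homeomorphism $g$ of $\mathbb R$ with
$$\|g\|:=\sup_sd(s,g(s))<\delta.$$
We have $\|g^{-1}\|=\|g\|$ and $\|gh\|\le\|g\|+\|h\|$. By (3.4) and continuity, every matching satisfies
$$|a-b|\le2\delta/c\ \Rightarrow\ |g(a)-g(b)|\le(|a-b|+2\delta)/c<r/5.\tag{3.5}$$
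For the same reason, two matchings $g,h$ satisfy one of the inequalities
$$|g-h|\le2\delta/c,\qquad g>h+r,\qquad g<h-r$$
on all of $\mathbb R$. In the first case we call them equivalent. The other two cases order the equivalence classes totally. By (3.5), composing on either side with a matching preserves equivalence and order, provided the composites are matchings. Evaluation at $0$ shows that **only finitely many classes lie between two given classes**.

**Lemma 3.7.**

1. *If $9d(s,t)/c^2<\delta$, there is a matching with $g(s)=t$ and $\|g\|\le9d(s,t)/c^2$.*
2. *For a matching $g$, the depth $\nu(g)$ of the passage of $\zeta(s)$ containing $g(s)$ is independent of $s$ and depends only on the class of $g$.*

*Proof.* (1) Put $\varepsilon=d(s,t)$. If $\varepsilon=0$, take the identity. Otherwise let $s_j=s+3j\varepsilon/c$ for $j\in\mathbb Z$. Lemma 3.6 gives times $t_j$, with $t_0=t$, such that $d(s_j,t_j)\le\varepsilon$ and $|t_{j+1}-t_j|\le5\varepsilon/c^2$. By (3.3),
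$$\langle e(\zeta(s_j)),\zeta(t_{j+1})-\zeta(t_j)\rangle\ge\frac{3\varepsilon}{2c}-\frac\varepsilon c=\frac\varepsilon{2c}.$$
Between $t_j$ and $t_{j+1}$, the derivative of $\langle e(\zeta(s_j)),\zeta(\cdot)\rangle$ lies in $[\frac12,\frac1{2c}]$. Hence $t_{j+1}-t_j\ge\varepsilon$. The piecewise affine map with $g(s_j)=t_j$ is an increasing homeomorphism, and $\|g\|\le\varepsilon+3\varepsilon/c+5\varepsilon/c^2\le9\varepsilon/c^2$.

(2) Let $|s'-s|\le\delta$, and apply Lemma 3.6 to a minimizing time of the passage. The resulting $t'$ is within $8\delta/c<r$ of $g(s')$, so both lie in the same passage of $\zeta(s')$. Thus the depth at $s'$ is at most the depth at $s$, and symmetry gives equality. Equivalent matchings select the same passage. ∎

Let $\Lambda_\rho$ be the set of classes with $\nu<\rho$, and put $\rho_0=c^2\delta/100$. By Lemma 3.7, for any prescribed $s$, a class in $\Lambda_{10\rho_0}$ has a representative with $d(s,g(s))=\nu(g)$ and $\|g\|\le9\nu(g)/c^2$. A product of classes is therefore well defined whenever their values of $\nu$ sum to less than $10\rho_0$. These representatives also show that
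$$\nu(g^{-1})=\nu(g),\qquad\nu(gh)\le\nu(g)+\nu(h).$$
Since $\zeta$ is injective, $\nu(g)>0$ for $g\ne1$.

Using such representatives at $s=0$, put $q_g=\zeta(g(0))-\zeta(0)$. Then
$$\|q_g\|=\nu(g),\qquad\|q_g-q_h\|\ge\nu(gh^{-1})\qquad(g,h\in\Lambda_{\rho_0}).\tag{3.6}$$
In particular, $\Lambda_{\rho_0}$ is totally bounded for the metric $\nu(gh^{-1})$.

We also need the following enumeration.

**(E)** If $\Lambda_\rho\subset\Lambda\subset\Lambda_{\rho_0}$ with $\rho>0$, then $\Lambda$ can be listed increasingly as $(f_j)_{j\in\mathbb Z}$, with $f_0=1$. The gaps $f_{j+1}(0)-f_j(0)$ exceed $r$ and are bounded. The classes $f_j^{-1}f_{j+1}$ form a finite set.

The bound on the gaps follows from (R) and Lemma 3.7. By (3.5), it bounds $f_j^{-1}f_{j+1}(0)$, which proves the last claim.

**Lemma 3.8.** *There is $\rho_1\in(0,\rho_0)$ such that any two elements of $\Lambda_{\rho_1}$ commute.*

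*Proof.* Fix $g>1$ in $\Lambda_{2\rho_0}$, and let
$$Y=\{f:1<f\le g,\ \nu(f)\le\nu(g)\}.$$
Only finitely many classes lie between $1$ and $g$. Hence, for some $\eta\in(0,\rho_0)$, the set $Y$ is unchanged when $\nu(g)$ is replaced by $\nu(g)+2\eta$.

Suppose that $\nu(h)<\eta$ and that $h$ does not commute with $g$. Replacing $h$ by $h^{-1}$ if necessary, we have $hgh^{-1}<g$. Conjugation by $h$ then maps the finite set $Y$ injectively into $Y\setminus\{g\}$, which is impossible.

Apply this to the finitely many quotients in (E), with $\Lambda=\Lambda_{\rho_0}$. Every sufficiently small $h$ commutes with all of them, and hence, by induction, with every $f_j$. ∎

We now write the product additively. Let $G$ be the set of points with $\nu<\rho_1$ in the completion of $\Lambda_{\rho_1}$. Addition is $1$-Lipschitz in each variable, so it extends to the pairs with $\nu(g)+\nu(h)<\rho_1$. Negation extends as well. Thus $G$ is a locally compact commutative local group.

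**Lemma 3.9.** *The local group $G$ is locally isomorphic to $\mathbb R^m$ for some $m\ge1$.*

*Proof.* Suppose that $G$ has arbitrarily small nontrivial subgroups. Given $N$, choose nontrivial compact subgroups $H_1,\dots,H_N$ whose radii $r_i=\max_{H_i}\nu$ satisfy $r_1\le\rho_1/10$ and $r_{i+1}\le r_i/10$. The subgroup $H_i'=H_{i+1}+\dots+H_N$ has radius at most $r_i/9$.

Choose $h_i\in H_i$ with $\nu(h_i)=r_i$, and let $g_i$ minimize $\nu$ on $h_i+H_i'$. Then $8r_i/9\le\nu(g_i)\le r_i$. For $j>i$ we have $g_j\in H_i'$, so
$$\nu(g_i-g_j)\ge\nu(g_i)>\nu(g_j)>0.$$
Approximate the $g_i$ by classes and pass to a limit in (3.6). This gives vectors $q_1,\dots,q_N\in\mathbb R^n$ with $\|q_i-q_j\|\ge\|q_i\|>\|q_j\|>0$ for $i<j$. Their pairwise angles are at least $\pi/3$, which is impossible for large $N$.

Lemma 2.6 now applies. We have $m\ge1$ because every $\Lambda_\rho$ is infinite. ∎

**Proposition 3.10.** *Every minimal set $M$ is a torus. If its dimension is one, it is a periodic orbit.*

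*Proof.* Only the injective case remains. Choose an open ball $B\subset\mathbb R^m$ centered at $0$, and identify a neighborhood of $0$ in $G$ with $4B$, so that the two additions agree on $2B$. Let $\Lambda=(f_j)$ be the set of classes in $B$, listed as in (E). It is symmetric and dense in $B$, and it contains the sum of any two of its elements if that sum lies in $B$.

**Step 1: a lattice.** Let $\Gamma$ be the subgroup of $\mathbb R^m$ generated by $\Lambda$. We claim that $\Gamma\cap B=\Lambda$.

Let $z=z_1+\dots+z_N\in B$ with $z_i\in\Lambda$. Choose $w_i\in\Lambda$ very close to $z_i/N$. Since $B$ is open and convex, successive additions inside $B$ show that $Nw_i$, $w=\sum w_i$ and $Nw$ belong to $\Lambda$. The elements $z_i-Nw_i\in\Lambda$ are very small. Adding them to $Nw$ one at a time stays inside $B$ and gives $z\in\Lambda$.

By (E), $\Gamma$ is finitely generated. It is torsion free, so we identify it with $\mathbb Z^k\subset\mathbb R^k$. Its inclusion in $\mathbb R^m$ extends to a linear surjection $\iota:\mathbb R^k\to\mathbb R^m$. Put $W=\ker\iota$. Then
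$$\Lambda=\mathbb Z^k\cap\iota^{-1}(B),\qquad\mathbb Z^k+W\text{ is dense in }\mathbb R^k.$$

The set $\Lambda$ lies within a bounded distance of $W$. Conversely, cover the unit cube by finitely many sets $g+\iota^{-1}(B)$ with $g\in\mathbb Z^k$. Write $w\in W$ as $l+u$, with $l\in\mathbb Z^k$ and $u$ in the cube. If $u\in g+\iota^{-1}(B)$, then $l+g\in\Lambda$. Hence the Hausdorff distance between $\Lambda$ and $W$ is finite.

**Step 2: $W$ is a line.** By (E), the differences $f_{j+1}-f_j$ are bounded in $\mathbb R^k$. For $i>j$ we have the chain of classes
$$0<f_{j+1}-f_j<\dots<f_i-f_j.$$
So a given value of $f_i-f_j$ can occur only for bounded $i-j$. Therefore
$$\|f_i-f_j\|_{\mathbb R^k}\to\infty\quad\text{uniformly as }|i-j|\to\infty.\tag{3.7}$$
In particular, $W\ne\{0\}$.

For large $R$, the open $R$-neighborhoods of $\{f_j:j\ge0\}$ and $\{f_j:j<0\}$ cover $W$, and each meets $W$ in an unbounded set. By (3.7), their intersection is bounded. Thus the complement of a large ball in $W$ is disconnected. It follows that $W=\mathbb Ra$ for some $a\ne0$, and $k=m+1\ge2$.

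Choose a linear functional $\tau$ on $\mathbb R^k$ with $\tau(a)=1$. By (3.7), $|\tau(f_i-f_j)|\to\infty$ uniformly as $i-j\to\infty$. Changing $i$ or $j$ by one changes $\tau(f_i-f_j)$ by a bounded amount, so its sign is constant for large $i-j$. After replacing $(a,\tau)$ by $(-a,-\tau)$ if necessary,
$$\tau(f_i)-\tau(f_j)\to+\infty\quad\text{uniformly as }i-j\to\infty.\tag{3.8}$$

**Step 3: a change of time.** Choose $\rho_2\le\rho_1$ with $\Lambda_{\rho_2}\subset\Lambda$. For $d(s,t)<\rho_2$, let $g_{s,t}\in\Lambda$ be the class of a matching that sends $s$ to $t$. It satisfies $\nu(g_{s,t})\le d(s,t)$ and, by (3.5), is locally constant in $(s,t)$. Also $g_{0,t}=g_{0,s}+g_{s,t}$ when all three are defined.

Take a continuous $\chi\ge0$ on $M$ that is positive at $\zeta(0)$ and supported within distance $\rho_2/2$ of that point. Put
$$\sigma_0(t)=\frac{\int_0^\ell\chi(\zeta(t+u))\,\tau(g_{0,t+u})\,du}{\int_0^\ell\chi(\zeta(t+u))\,du},$$
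where the integrand is zero when $\chi$ vanishes. By (R), we can fix $\ell$ so that the denominator is bounded away from zero.

The function $\sigma_0$ is continuous. For $f_j(0)\le t\le f_{j+1}(0)$, all the values being averaged lie within a fixed distance of $\tau(f_j)$. By (3.8), for some $\ell_1$, the difference $\sigma_0(t+\ell_1)-\sigma_0(t)$ is bounded above and is at least $1$. Hence
$$\sigma(t)=\frac1{\ell_1}\int_0^{\ell_1}\sigma_0(t+u)\,du$$
is an increasing bi-Lipschitz bijection of $\mathbb R$.

As $d(s,t)\to0$, continuity of the semiflow gives $d(s+u,t+u)\to0$ uniformly for $0\le u\le\ell+\ell_1$. Thus $g_{s+u,t+u}=g_{s,t}$ on this interval. Wherever either weight is nonzero, the values averaged for $s$ and for $t$ differ by exactly $\tau(g_{s,t})$. The weights become uniformly close, and the values have bounded oscillation. Consequently,
$$\sigma(t)-\sigma(s)-\tau(g_{s,t})\to0\quad\text{uniformly as }d(s,t)\to0.\tag{3.9}$$

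**Step 4: the homeomorphism.** Let $\pi(t)=\sigma(t)a\bmod\mathbb Z^k$. By Step 1, its image is dense in $\mathbb R^k/\mathbb Z^k$.

Suppose that $d(s,t)$ is small, and put $h=g_{s,t}$. Then $\iota(h)$ is small. So is $h-\tau(h)a$, because both are linear functions of $h$ with kernel $W$. By (3.9), $\pi(s)$ and $\pi(t)$ are close.

Conversely, suppose that $\pi(s)$ and $\pi(t)$ are close. Then $(\sigma(t)-\sigma(s))a$ is close to some $h\in\mathbb Z^k$. Thus $\iota(h)$ is small, so $h\in\Lambda$ and $\nu(h)$ is small. Also $\tau(h)$ is close to $\sigma(t)-\sigma(s)$. Choose $t'$ with $d(s,t')=\nu(h)$ and $g_{s,t'}=h$. By (3.9), $\sigma(t')$ is close to $\sigma(t)$. Hence $t'$ is close to $t$, and $d(s,t)$ is small.

All these estimates are uniform in $s$ and $t$. The correspondence $\zeta(t)\mapsto\pi(t)$ is therefore uniformly continuous in both directions, and it extends to a homeomorphism $M\to\mathbb R^k/\mathbb Z^k$. ∎

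**Lemma 3.11.** *If (3.1) holds and a minimal set $M$ has positive reach, then $\omega=M$.*

*Proof.* Put $f=\frac12\operatorname{dist}^2(\cdot,M)$. Let $z\in K$ be close to $M$, and let $\beta$ be the orbit starting at $P_M(z)$. The nearest point is unique, so $\|\beta(t)-z\|>\|\beta(0)-z\|$ for small $t>0$. Hence there are times $t_j\downarrow0$ with $\dot\beta(t_j)\in V(\beta(t_j))$ and $\langle\dot\beta(t_j),\beta(t_j)-z\rangle>0$. Passing to the limit in (3.2) gives $\langle u,\nabla f(z)\rangle\le0$ for all $u\in Z(z)$.

Apply this with $z=y(t)$. By Lemma 2.5, for a.e. large $t$ at which $\xi(t)$ lies in a fixed small neighborhood of $M$,
$$\tfrac d{dt}f(\xi)\le\langle\nabla f(\xi)-\nabla f(y),\dot\xi\rangle\le C\|\xi-y\|\,\|\dot\xi\|.$$
The right side is integrable and $\liminf f(\xi(t))=0$. Hence $\xi$ eventually stays in that neighborhood, and $f(\xi(t))\to0$. ∎

We can now answer the question of the Introduction.

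**Theorem 3.12.** *Assume (C1) and (C2). Let $\xi$ be a trajectory of (1.2) with $0<\lambda<1/L$, or any other Fejér path. Either $\xi$ converges to a point of $\Omega$, or $n\ge2$ and its limit set $\omega$ has the following properties.*

1. *It lies in $A$, and it lies on a sphere centered at each $p\in\Omega_D$.*
2. *It is a disjoint union of tori of constant diameter, each of dimension at most $\max\{1,n-2\}$. If one of them has positive reach, that torus is all of $\omega$.*
3. *For $n=2$ it is a circle. For $n=3$ it is a single rectifiable Jordan curve of constant diameter.*

*In particular, $\xi$ converges to a solution whenever $A$ contains no Jordan curve.*

*Proof.* Suppose that $\xi$ does not converge. For each $p\in\Omega_D$, the limit of $\|\xi(t)-p\|$ is then positive. Thus $\omega$ lies on a sphere $\mathbb S$ centered at $p$, and it misses $\Omega_D$. Connectedness excludes $n=1$. Lemma 2.3 gives (1), and (H) holds.

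Assertion (2) follows from Propositions 3.5 and 3.10 and Lemma 3.11. The dimension bound holds because, by invariance of domain, a torus of dimension at least $n-1$ does not embed in an $(n-1)$-sphere when $n\ge3$. For $n=2$, a Jordan curve in $\mathbb S$ is all of $\mathbb S$.

Let $n=3$, and take $p=0$. All minimal sets are periodic orbits. Suppose that there is more than one. By Lemma 3.11, none is a round circle, so Proposition 3.5(2) applies to every pair. The distance to a fixed minimal set is constant on each minimal set and nonconstant on the connected set $\omega$. Hence there are uncountably many minimal sets.

If one side of a minimal set in $\mathbb S$ misses $\omega$, that side is a component of $\mathbb S\setminus\omega$. There are only countably many such components. So some minimal set $M$ has minimal sets $M_1,M_2$ on its two sides.

For $a\in M$, let $b_i$ be a nearest point of $M_i$. Then $\|a-b_i\|=\delta_i:=\operatorname{dist}(M,M_i)$, and consequently
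$$\langle b_i-a,z-a\rangle\le\tfrac12\|z-a\|^2,\qquad\langle a,z-a\rangle=-\tfrac12\|z-a\|^2\qquad(z\in M).\tag{3.10}$$
The caps $\{z\in\mathbb S:\|z-b_i\|<\delta_i\}$ lie on different sides of $M$, and both have $a$ on their boundary. Therefore the components of $b_1-a$ and $b_2-a$ tangent to $\mathbb S$ at $a$ point in opposite directions. Their lengths are independent of $a$, and they are nonzero because $b_i\ne\pm a$.

By (3.10), there is a line $\ell_a$ through $0$ with $\operatorname{dist}(z-a,\ell_a)\le C\|z-a\|^2$ for all $z\in M$, where $C$ is independent of $a$. By (3.3), the orbit through $a$ arrives and leaves on opposite sides of the plane $a+e(a)^\perp$. Hence $\operatorname{Tan}(M,a)=\ell_a$. Lemmas 2.5 and 3.11 give $\omega=M$, a contradiction.

The last assertion holds because every torus contains a Jordan curve. ∎

For projected flows, the limit set is always a single torus.

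**Theorem 3.13.** *Let $F$ be continuous and quasimonotone on $K$. Let $x:[0,\infty)\to K$ be bounded and locally absolutely continuous, with $\dot x\in-F(x)-N_K(x)$ a.e. Then either $x$ converges, or its limit set is a single torus of constant diameter.*

*Proof.* The curve is admissible with $y=x$. By (2.2), it converges if it has a cluster point in $\Omega_D$. So if it does not converge, (H) holds. Let $M\subset\omega$ be a minimal set, and let $\alpha$ be the arclength parametrization of $x$. Since $\dot\alpha\in Z(\alpha)$, Lemma 3.4 applies to $\alpha$ itself. It gives
$$\operatorname{dist}(\alpha(s),M)\le\operatorname{dist}(\alpha(s_0),M)\qquad(s\ge s_0)$$
whenever the right side is less than $\delta$. Thus $\omega=M$, and Propositions 3.5 and 3.10 apply. ∎

## 4. The relaxed forward-backward-forward algorithm with golden ratio averaging

We consider Algorithm 1 of [18] with the Euclidean kernel, and we also allow the limiting values of its parameters.

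---

**Algorithm 1**

**Initialization:** Take $\gamma\in(0,1]$, $\mu\in(0,1)$, $\psi\in(1,\infty]$, $\lambda_1>0$, a summable sequence $\eta_k\ge0$, and $x_1,w_0\in\mathbb R^n$.

**Step 1.** Compute
$$\begin{aligned}w_k&=(1-1/\psi)x_k+w_{k-1}/\psi,&y_k&=P_K(w_k-\lambda_kF(w_k)),\\ z_k&=y_k+\lambda_k(F(w_k)-F(y_k)),&x_{k+1}&=(1-\gamma)x_k+\gamma z_k.\end{aligned}$$

**Step 2.** Set
$$\lambda_{k+1}=\min\Big\{\frac{\mu\|w_k-y_k\|}{\|F(w_k)-F(y_k)\|},\ \lambda_k+\eta_k\Big\},$$
reading the fraction as $+\infty$ when its denominator vanishes. Increase $k$ and repeat.

---

The choice $\psi=\infty$, $\gamma=1$ is the method of [12, 16]. If also $\eta_k=0$ and $\lambda_1\le\mu/L$, it is Tseng's method. Put
$$\kappa=\frac\gamma{\psi-1},\qquad u_k=\frac{x_k+\kappa w_{k-1}}{1+\kappa}.$$

**Lemma 4.1.** *Under (C1) and (C2), the polygonal curve through the points $u_k$ is a Fejér path, and $\|u_k-x_k\|\to0$.*

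*Proof.* We have $\lambda_k\ge\min\{\lambda_1,\mu/L\}$ and $\lambda_{k+1}\le\lambda_k+\eta_k$. Hence $\lambda_k$ has a positive limit. As in Proposition 3.2, $z_k-w_k=-\lambda_kv_k$ with $v_k\in T(y_k)$. Since $\kappa(w_k-w_{k-1})=\gamma(x_k-w_k)$,
$$u_{k+1}-u_k=\frac\gamma{1+\kappa}(z_k-w_k)=-\frac{\gamma\lambda_k}{1+\kappa}v_k.\tag{4.1}$$

Let $p\in\Omega_D$, and put $b_k=1-\mu^2\lambda_k^2/\lambda_{k+1}^2$, so that $b_k\to1-\mu^2>0$. By (2.2),
$$\|z_k-p\|^2\le\|w_k-p\|^2-\|w_k-y_k\|^2+\|z_k-y_k\|^2\le\|w_k-p\|^2-b_k\|w_k-y_k\|^2.$$
We use the energy $\Upsilon_k=\|x_k-p\|^2+\kappa\|w_{k-1}-p\|^2$ of [18]. The definition of $w_k$ gives
$$(\gamma+\kappa)\|w_k-p\|^2=\gamma\|x_k-p\|^2+\kappa\|w_{k-1}-p\|^2-\frac\gamma\psi\|x_k-w_{k-1}\|^2.$$
Together with convexity of the squared norm, this yields
$$\Upsilon_{k+1}\le\Upsilon_k-\frac\gamma\psi\|x_k-w_{k-1}\|^2-\gamma b_k\|w_k-y_k\|^2.$$
Thus $\Upsilon_k$ converges, and
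$$\varepsilon_k=\|u_k-x_k\|+\|x_k-w_k\|+\|w_k-y_k\|$$
is square summable. Since $\Upsilon_k-(1+\kappa)\|u_k-p\|^2\to0$, the distance $\|u_k-p\|$ converges. Passing to the limit in the definition of $y_k$ shows that all cluster points lie in $\Omega$.

On the segment from $u_k$ to $u_{k+1}$, put $y(t)=y_k$. By (4.1), the direction condition of Definition 3.1 holds. The length of the segment and the distances from its points to $y_k$ are $O(\varepsilon_k)$. This proves admissibility and (3.1). ∎

**Theorem 4.2.** *Under (C1) and (C2), either the sequence $(x_k)$ converges to a point of $\Omega$, or its set of cluster points has properties (1)–(3) of Theorem 3.12. In particular, it converges whenever $A$ contains no Jordan curve.*

*Proof.* The sequence and the path of Lemma 4.1 have the same cluster points, so Theorem 3.12 applies. ∎

## 5. Examples

In this section $K$ is the whole space and $0<\lambda<1/L$. System (1.2) becomes
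$$y=x-\lambda F(x),\qquad\dot x=-\lambda F(y).$$

**Example 5.1 (tori and a solenoid).** Regard $\mathbb C^k\times\mathbb R^{n-2k}$, or complex $\ell^2$, as a real Hilbert space. Let $S$ multiply the $j$-th complex coordinate by $i\alpha_j$, where $\alpha_j\in(0,1]$, and let it vanish on the real factor. Choose a point $a$ whose complex coordinates are all nonzero and whose component in the real factor is zero. Define
$$\Sigma=\overline{\{e^{\theta S}a:\theta\in\mathbb R\}},\qquad\varphi(x)=\frac{\min\{1,\operatorname{dist}(x,\Sigma)\}}{1+\|Sx\|},\qquad F(x)=\varphi(x)Sx.$$
The operator $F$ is a product of two bounded Lipschitz maps, so it is Lipschitz. Since $S$ is skew,
$$\langle F(x),z-x\rangle=\varphi(x)\langle Sx,z\rangle,\qquad\langle F(z),z-x\rangle=\varphi(z)\langle Sx,z\rangle.$$
Hence $F$ is quasimonotone and $\ker S\subset\Omega_D$.

The trajectory starting from $x_j(0)=a_je^{\alpha_j^2}$, with zero component in the real factor, is
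$$x_j(t)=a_je^{\alpha_j^2\varrho(t)-i\alpha_j\theta(t)},\qquad\dot\theta=\lambda\varphi(y),\qquad\dot\varrho=-\lambda\varphi(x)\dot\theta,$$
where $\theta(0)=0$ and $\varrho(0)=1$. For $0\le\varrho\le1$ we have $\varphi(x)\le C\varrho$. Therefore $\varrho\ge e^{-C\lambda\theta}>0$.

The proof that $x-y\to0$ in Proposition 3.2 is valid in any Hilbert space. Since $\|Sx\|\ge\|Sa\|>0$, it gives $\operatorname{dist}(x,\Sigma)\to0$. Thus $\varrho\to0$ and $\theta\to\infty$, so the limit set is $\Sigma$. No point of $\Sigma$ lies in $\Omega_D$, for the trajectory would then converge to it. Consequently
$$\omega=A=\Sigma.$$

For rationally independent $\alpha_1,\dots,\alpha_k$, this is a $k$-torus. Taking $k=1$ shows that convergence can fail when $A$ is a single circle.

In $\ell^2$, take $\alpha_j=2^{-j}$. Then $\Sigma$ is the dyadic solenoid, which contains no Jordan curve. Since $S$ and $\Sigma$ are compact, $\|F\|$ is weakly sequentially lower semicontinuous, as required in [16, 18]. Nevertheless, the trajectory does not converge even weakly. Thus finite dimension is essential in Theorem 3.12.

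The second construction gives limit sets that are not orbits of rotation groups.

**Theorem 5.2.** *Let $\Sigma$ be a subset of the unit sphere of $\mathbb R^3$ with angular diameter $w\in(0,\pi/2)$. The following are equivalent.*

1. *$\Sigma$ is the limit set of a trajectory of (1.2), with $0<\lambda<1/L$, for some $K$ and $F$ satisfying (C1) and (C2).*
2. *$\Sigma$ is a Jordan curve of constant diameter, that is, a spherical curve of constant width $w$.*

*Proof.* Theorem 3.12 gives (1) ⇒ (2). Assume (2), and let $C$ be the convex cone generated by $\Sigma$. A *diameter* will mean a geodesic arc of length $w$ with both ends in $\Sigma$.

**Step 1: the geometry of $\Sigma$.** We recall some standard facts (cf. [11]), with proofs. For $z\in C$ and $a'\in\Sigma$ we have $\langle z,a'\rangle\ge\|z\|\cos w$. The inequality is strict if $z$ is a positive combination of at least two distinct points of $\Sigma$. Every point of $\Sigma$ is the end of a diameter, so it spans an extreme ray of $C$. Hence $\Sigma$ is the whole Jordan curve cut from the sphere by $\partial C$, and it is strictly convex.

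*Any two diameters meet.* Otherwise they would be opposite sides of a convex quadrilateral, whose diagonals would have total length greater than $2w$.

*If $b$ is a unit outer normal of $C$ at $a\in\Sigma$, then $a\cos w-b\sin w\in\Sigma$.* By the inequality above, a diameter leaves $a$ along an inner normal. This proves the claim where the normal is unique. By taking limits, it also holds for the two extreme normals at a corner $a$. Let $a_1',a_2'$ be the far ends of those two diameters. A diameter starting on the arc strictly between $a_1'$ and $a_2'$ that avoids $a$ must meet both of them, so it ends at $a$. That arc therefore lies at distance $w$ from $a$, which covers the intermediate normals.

**Step 2: the operator.** For $x\in\mathbb R^3$, write $a=P_C(x)$, $b=x-a$ and $h=\|b\|$. Then $a\perp b$. Define
$$F(x)=\max\{2-\|x\|,0\}\;h\;a\times b.$$
This operator is Lipschitz, and $0\in\Omega_D$ because $\langle F(x),x\rangle=0$.

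Suppose that $F(x)\ne0$, and let $\hat a,\hat b$ be the unit vectors along $a,b$. By Step 1, the points $q=\hat a\cos\vartheta-\hat b\sin\vartheta$, $0\le\vartheta\le w$, form a diameter $\Delta(x)$. For each of them,
$$q\times x=m\,\hat a\times\hat b,\qquad m=h\cos\vartheta+\|a\|\sin\vartheta\ge h\cos w.\tag{5.1}$$
So $F(x)$ is a positive multiple of $q\times x$ for every $q\in\Delta(x)$.

If $F(x)$ and $F(z)$ are both nonzero, choose $q\in\Delta(x)\cap\Delta(z)$. Then $\langle F(x),z-x\rangle$ and $\langle F(z),z-x\rangle$ are both positive multiples of $\langle q\times x,z\rangle$. Hence $F$ is quasimonotone.

**Step 3: the location of the limit set.** Start from a point with $\|x\|=1$ and $0<h<\cos w$. Zeros of $F$ are equilibria, so $F(x(t))\ne0$ for all $t$. Also $\|F(y)\|\ge(1-\lambda L)\|F(x)\|>0$.

At each time choose $q\in\Delta(x)\cap\Delta(y)$, and write $\lambda F(x)=c_1\,q\times x$ and $\lambda F(y)=c_2\,q\times y$, with $c_1,c_2>0$. Substituting $y=x-c_1\,q\times x$ and using (5.1), we obtain
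$$\dot x=-c_2m\,\hat a\times\hat b-c_1c_2m\,(\hat a\sin\vartheta+\hat b\cos\vartheta).$$
Since $\nabla h=\hat b$ and $m\le\|x\|$,
$$\dot h=-c_1c_2m\cos\vartheta,\qquad0\ge\frac d{dt}\|x\|=-\frac{c_1c_2m^2}{\|x\|}\ge-c_1c_2m.$$
Thus $\|x\|\cos w-h$ is nondecreasing, and it is initially positive. Every cluster point therefore has the same norm $R\in(0,1]$ and satisfies $a\ne0$. Being a zero of $F$, it must have $h=0$. Hence $h(t)\to0$ and $\omega\subset R\Sigma$.

**Step 4: nonconvergence.** We have $|\dot h|\le c_1\|\dot x\|$ and, by (5.1), $c_1=\lambda\|F(x)\|/m\le2\lambda h/\cos w$. Hence
$$\Big|\frac d{dt}\log h\Big|\le\frac{2\lambda}{\cos w}\|\dot x\|.$$
Since $h\to0$, the trajectory has infinite length.

Suppose that $x(t)\to R\bar a$, with $\bar a\in\Sigma$. Fix $q_0\in\operatorname{int}C$. There is $\eta>0$ such that $\langle\hat b,q_0\rangle\le-\eta$ for every unit outer normal $\hat b$ of $C$. Now $\dot x/\|\dot x\|=-\hat a(y)\times\hat b(y)$ and $\hat a(y)\to\bar a$. Therefore, for large $t$,
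$$\Big\langle\frac{\dot x}{\|\dot x\|},\bar a\times q_0\Big\rangle=-\langle\hat b(y),q_0\rangle+o(1)\ge\frac\eta2.$$
This forces finite length, a contradiction.

By Theorem 3.12, $\omega$ is a Jordan curve contained in $R\Sigma$, so $\omega=R\Sigma$. The operator $z\mapsto F(Rz)/R$ satisfies (C1) and (C2) with the same $L$. Its trajectory $x(t)/R$ has limit set $\Sigma$. ∎

## 6. Conclusion

In finite dimension, quasimonotonicity strongly restricts how FBF can fail to converge. The limiting directions of a nonconvergent trajectory define a semiflow on its limit set, and the minimal sets of this semiflow are tori. The isolation conditions on $A$ can therefore be replaced by the absence of a Jordan curve, in both continuous and discrete time.

The following questions are not settled here.

(i) For $n\ge4$, can an FBF limit set contain more than one minimal torus? By Lemma 3.11, none of them could have positive reach.

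(ii) Every dimension $k\le n/2$ occurs, while Theorem 3.12 gives $k\le\max\{1,n-2\}$. These bounds agree for $n\le4$. Is $k\le n/2$ always true?

(iii) Which spherical Jordan curves of constant angular diameter at least $\pi/2$ are limit sets in $\mathbb R^3$?
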